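\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newcommand{\lcp}{\mathrm{LCP}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lem}[definition]{Lemma}
\newtheorem{thm}[definition]{Theorem}

\title{A Strongly Polynomial Algorithm for the Pentadiagonal and
  Quasi-Hessenberg P-Matrix Linear Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We solve the linear complementarity problem in strongly polynomial
  time for P-matrices with two nonzero diagonals above the main
  diagonal and arbitrary entries below it, and for a larger class
  defined by a rank condition. This extends the theorem of G\"artner
  and Sprecher on Hessenberg P-matrices and settles the first open case
  of their question on banded matrices. For any fixed number of upper
  diagonals, we obtain a quasi-polynomial bound.
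\end{abstract}

\section{Introduction}
The \emph{linear complementarity problem} $\lcp(M,q)$, with data
$M\in\R^{n\times n}$ and $q\in\R^n$, asks for $w,z\in\R^n$ satisfying
\begin{equation}\label{eq:lcp}
w-Mz=q,\qquad w,z\geq 0,\qquad w^Tz=0.
\end{equation}
For general $M$, deciding solvability is NP-complete~\cite{Chung}. We
consider \emph{P-matrices}, whose principal minors are all positive. For
these, (\ref{eq:lcp}) has exactly one solution
$(\tilde w,\tilde z)$~\cite{STW}, but no polynomial-time method for
computing it is known.

We say that $M=(m_{ij})$ has \emph{right half-bandwidth} $t$ if
$m_{ij}=0$ whenever $j-i>t$. For $t=1$ these are the \emph{lower
Hessenberg} matrices. If $M$ and $M^T$ both have right half-bandwidth
$2$, then $M$ is \emph{pentadiagonal}. Let $N_k$ be the submatrix of $M$
with rows $1,\ldots,k$ and columns $k+2,\ldots,n$. Thus $M$ is lower
Hessenberg exactly if every $N_k$ is zero. We call $M$
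\emph{quasi-Hessenberg} if every $N_k$ has rank at most one. This class
contains all matrices of right half-bandwidth $2$, where $N_k$ has at
most one nonzero entry. It also contains every sum of a lower Hessenberg
matrix and a matrix of rank one.

G\"artner and Sprecher~\cite{GS} solved $\lcp(M,q)$ for Hessenberg
P-matrices with $O(n^5)$ arithmetic operations. They observed that their
method breaks down at $t=2$, and asked whether fixed bandwidth or
half-bandwidth still allows a polynomial-time algorithm. We prove that
$\lcp(M,q)$ can be solved in strongly polynomial time for every
quasi-Hessenberg P-matrix (Theorem~\ref{thm:main}). This answers the
question for pentadiagonal matrices and for half-bandwidth $2$. For
fixed $t\geq3$ we only get quasi-polynomial time
(Theorem~\ref{thm:beyond}), and there the question remains open.

The other general methods that we know of do not give this result. The
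tractable classes of Z-matrices~\cite{Chandra}, hidden
Z-matrices~\cite{Manga} and transposed hidden K-matrices~\cite{Pang}
already miss some tridiagonal P-matrices~\cite{GS}. Interior point
methods take time polynomial in the input size and the \emph{handicap}
of $M$~\cite{KMNY,MVV}, and E.-Nagy and V\'egh~\cite{ENV} replace the
handicap by its infimum over all positive diagonal rescalings. Even this
number can be exponential in the input size for pentadiagonal
P-matrices; their Proposition~1.6 has an example of order three. Recent
work on banded matrices~\cite{PGS} concerns the existence of solutions.

From here until the end of Section~\ref{sec:alg}, $M$ is a
quasi-Hessenberg P-matrix. We write $[k]=\{1,\ldots,k\}$ and use two
standard facts~\cite{CPS}. Principal submatrices of a P-matrix, and Schur
complements with respect to them, are again P-matrices. Also, the
solution of (\ref{eq:lcp}) depends continuously on $q$ and on the
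P-matrix $M$.

\section{The first index}\label{sec:first}
A pair $(w_i,z_i)$ is \emph{complementary} if $w_i,z_i\geq0$ and
$w_iz_i=0$. A set $B\subseteq[n]$ is an \emph{optimal basis} if
$\tilde w_i=0$ for $i\in B$ and $\tilde z_i=0$ for $i\notin B$. Such a
set yields the solution through the linear system
$M_{BB}\tilde z_B=-q_B$. We will find one by treating the indices in
order.

\begin{lem}\label{lem:first}
  Suppose that for every quasi-Hessenberg P-matrix and every right-hand
  side we can name, in strongly polynomial time, one of the two numbers
  $\tilde w_1,\tilde z_1$ that is zero. Then we can solve these problems
  in strongly polynomial time.
\end{lem}
\begin{proof}
  If $\tilde z_1=0$, delete the first row and column. If $\tilde w_1=0$,
  use the first equation to eliminate $z_1$ before deleting them. In both
  cases, the remaining entries of $\tilde w,\tilde z$ solve a problem of
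  order $n-1$ with a P-matrix. Adding multiples of the first row to later
  rows does not change the rank of any $N_k$, so this matrix is
  quasi-Hessenberg. After $n$ steps we have an optimal basis. The entries
  of all intermediate problems are, up to sign, quotients of minors of
  $(M\mid q)$.
\end{proof}

The rank condition means that the first $k$ equations depend on
$z_{k+1},\ldots,z_n$ through only two numbers. We express this by a
recurrence, as is customary for rank-structured matrices~\cite{EG}.

\begin{lem}\label{lem:rec}
  One can compute matrices $A_1,\ldots,A_n\in\R^{2\times2}$ in strongly
  polynomial time such that $w-Mz=q$ holds if and only if there are
  $s_1,\ldots,s_n$ with
  \begin{equation}\tag{$E_k$}
  \begin{pmatrix}w_k-q_k-\sum_{j\leq k}m_{kj}z_j\\ s_k\end{pmatrix}
  =A_k\begin{pmatrix}z_{k+1}\\ s_{k+1}\end{pmatrix}
  \end{equation}
  for all $k\in[n]$, where $z_{n+1}=s_{n+1}=0$.
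\end{lem}
\begin{proof}
  Let $r_k$ be a row of $N_k$ that spans its row space. The last row of
  $N_k$ equals $c_kr_k$ for some number $c_k$. Removing the first entry
  $b_k$ of $r_{k-1}$ also leaves a row of $N_k$, say $a_kr_k$. Set
  \[A_k=\begin{pmatrix}m_{k,k+1}&c_k\\ b_k&a_k\end{pmatrix},\]
  with zeros for the entries that are undefined at either end of the
  index range. The second components of $(E_1),\ldots,(E_n)$ then say
  that $s_{k+1}=r_k(z_{k+2},\ldots,z_n)^T$ for all $k\geq 0$, read as $0$
  if $N_k$ is empty. Given this, the first components say that $w-Mz=q$.
\end{proof}

To remove degeneracies, we replace $A_k$ by $A_k+\varepsilon I_2$ and
$q_k$ by $q_k+\delta^k$. Here $\varepsilon>0$ is sufficiently small, and
$\delta>0$ is sufficiently small in terms of $\varepsilon$. Eliminating
the $s_k$ now gives a problem (\ref{eq:lcp}) whose matrix is a polynomial
in $\varepsilon$ with constant term $M$, and hence a P-matrix. We keep
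the names $M,q,A_k,\tilde w,\tilde z$ for the perturbed objects; the
perturbation is undone in the proof of Theorem~\ref{thm:main}.

All $A_k$ are now invertible. Eliminating $s_1,\ldots,s_k$ from
$(E_1),\ldots,(E_k)$ leaves the $k$ equations
\begin{equation}\label{eq:sub}
w_{[k]}-M_{[k][k]}z_{[k]}-R_k\begin{pmatrix}z_{k+1}\\ s_{k+1}\end{pmatrix}
=q_{[k]},
\end{equation}
where $R_k\in\R^{k\times2}$ does not depend on $\delta$. A proper
subspace of $\R^k$ contains $q_{[k]}$ for only finitely many $\delta$. We
therefore have the following nondegeneracy property.
\begin{itemize}
\item[(N)] For every $k\in[n]$, the vector $q_{[k]}$ is not a linear
  combination of fewer than $k$ of the $2k+2$ columns of the system
  (\ref{eq:sub}).
\end{itemize}
Put $f:=z_1-w_1$. By (N) for $k=n$, the value of $f$ at the solution is
nonzero. Our task is to find its sign.

\section{Subproblems}\label{sec:sub}
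\begin{definition}
  For $0\leq k\leq n$, a \emph{$k$-solution} is an assignment of real
  values to $w_1,\ldots,w_k$, $z_1,\ldots,z_{k+1}$ and
  $s_1,\ldots,s_{k+1}$ that satisfies $(E_1),\ldots,(E_k)$ and makes the
  pairs $(w_i,z_i)$, $i\in[k]$, complementary. The set of all
  $k$-solutions is $\Gamma_k$, and we call $k$ its \emph{level}.
\end{definition}

By (\ref{eq:sub}), every point $(z_{k+1},s_{k+1})\in\R^2$ belongs to
exactly one $k$-solution, which varies continuously with the point. So we
identify $\Gamma_k$ with the plane and regard the other variables as
continuous functions on it. The line $z_{k+1}=0$ is the \emph{axis} of
$\Gamma_k$, and $U_k$ is the half-plane $z_{k+1}\geq0$. Forgetting the
last three variables gives the \emph{truncation}
$\pi:\Gamma_{k+1}\to U_k$. The solution of $\lcp(M,q)$ is the point
$p_n=(0,0)\in\Gamma_n$. Its truncations $p_k=\pi(p_{k+1})$ are unknown to
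us.

The plane $\Gamma_{k+1}$ has a second coordinate system, the \emph{old
coordinates}
\[(x,s)=(z_{k+1}-w_{k+1},\ s_{k+1}).\]
Indeed, any $(x,s)\in\R^2$ determines the complementary pair
$(w_{k+1},z_{k+1})$, then a $k$-solution, and then $(z_{k+2},s_{k+2})$
through $(E_{k+1})$. The change of coordinates is thus a homeomorphism of
the plane. For $x<0$ it has the form
$(x,s)\mapsto A_{k+1}^{-1}(g(s)-x,s)^T$ with $g$ continuous, so it
preserves orientation if and only if $\det A_{k+1}<0$. In old
coordinates,
\begin{equation}\label{eq:pi}
\pi(x,s)=(\max(x,0),s).
\end{equation}

For $k\in[n]$, let $Z_k\subseteq\Gamma_k$ be the zero set of $f$. It does
not contain $p_k$. A point of $Z_k$ on the axis is a \emph{crossing}.

\begin{lem}\label{lem:cross}
  There are finitely many crossings in $\Gamma_k$. At each of them,
  $w_i+z_i>0$ for $2\leq i\leq k$, and $Z_k$ coincides locally with a
  line transversal to the axis.
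\end{lem}
\begin{proof}
  At a crossing, $w_1=z_1=z_{k+1}=0$. The only variables of
  (\ref{eq:sub}) that can be nonzero are $s_{k+1}$ and one from each pair
  $(w_i,z_i)$, $2\leq i\leq k$. By (N), all $k$ of them are nonzero, and
  their columns are linearly independent. So the choice of these
  variables determines the crossing. They stay nonzero nearby. Hence
  $Z_k$ is locally given by the solutions of (\ref{eq:sub}) in these $k$
  variables and $z_{k+1}$, and these form a line parametrized by
  $z_{k+1}$.
\end{proof}

We now describe $Z_k$ inductively as a finite disjoint union of
\emph{curves}. Each curve is a simple polygonal line with both ends going
to infinity, and all variables are affine along each of its edges. The
set $Z_1$ is a single straight line, parametrized by $s_1$; we call it
the \emph{root}.

Let $\gamma$ be a curve of level $k<n$. Its crossings cut it into closed
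\emph{pieces}, which lie alternately in $U_k$ and in the opposite
half-plane. Take a piece in $U_k$, attach the ray $\{(x,s):x\leq0\}$ to
each of its at most two endpoints $(0,s)$, and read the result in the old
coordinates of $\Gamma_{k+1}$. This is a \emph{child} of $\gamma$; see
Figure~\ref{fig:children}. By $(E_{k+1})$, the new variables are affine
along its edges, so it is polygonal in both coordinate systems. By
(\ref{eq:pi}), the children of $\gamma$ are disjoint and have union
$\pi^{-1}(\gamma)$. As $Z_{k+1}=\pi^{-1}(Z_k)$, this completes the
description. A curve of level $k$ has at most $2k-1$ edges, and hence at
most $k$ children.

\begin{figure}[htb]
\begin{center}
\begin{tikzpicture}
\fill[gray!30] (0,2.62)--(-0.8,2.3)--(0,1.9)--cycle;
\fill[gray!30] (0,1.9)--(1,1.4)--(0,0.9)--cycle;
\draw[dashed] (0,0.1)--(0,3.3);
\draw[thick] (1.2,3.1)--(-0.8,2.3)--(1,1.4)--(-1.2,0.3);
\node[below] at (0,0.1) {$z_{k+1}=0$};
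\node at (1.1,0.5) {$U_k$};
\begin{scope}[xshift=5cm]
\draw[dashed] (0,0.1)--(0,3.3);
\draw[thick] (1.2,3.1)--(0,2.62)--(-1.4,2.62);
\draw[thick] (-1.4,1.9)--(0,1.9)--(1,1.4)--(0,0.9)--(-1.4,0.9);
\node[below] at (0,0.1) {$x=0$};
\end{scope}
\end{tikzpicture}
\end{center}
\caption{A curve with its two caps shaded (left), and its two children in
old coordinates (right).\label{fig:children}}
\end{figure}

The complement of a curve has two components, its \emph{sides}. We
specify a side by orienting the curve and saying ``left'' or ``right''.
The sign of $\det A_{k+1}$ lets us translate this between the two
coordinate systems of $\Gamma_{k+1}$. In old coordinates on $\Gamma_1$ we
have $f=x$, so our task is to find the side of the root that contains
$p_1$.

\begin{lem}\label{lem:parity}
  Let $\gamma$ be a curve of level $k<n$. Given the side containing
  $p_{k+1}$ for each child of $\gamma$, we can compute the side of
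  $\gamma$ containing $p_k$.
\end{lem}
\begin{proof}
  Draw $\gamma$ and its children in one plane, the children in old
  coordinates. By (\ref{eq:pi}), $\pi$ is constant on the segment from
  $p_{k+1}$ to $p_k$, so this segment meets no child. We thus know on
  which side of each child $p_k$ lies. Pick a point $u\notin\gamma$ on
  the axis. Within $U_k$, the curve $\gamma$ is the disjoint union of its
  children. Counting intersections with a generic path from $u$ to $p_k$
  in $U_k$, we see that $\gamma$ separates $u$ from $p_k$ if and only if
  an odd number of its children do.
\end{proof}

Since $p_n$ is known, Lemma~\ref{lem:parity} gives a recursive algorithm.
However, there can be exponentially many curves
(Section~\ref{sec:example}), and we have to avoid visiting most of them.

\section{Caps and singular sets}\label{sec:caps}
A curve with two children must return to the axis after leaving it. Let
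$\alpha$ be a bounded piece of a curve, on either side of the axis, with
endpoints $a$ and $b$. The closed polygon $K$ bounded by $\alpha$ and the
segment $ab$ is a \emph{cap} of the curve, with \emph{arc} $\alpha$ and
\emph{base} $ab$. A piece of any curve that enters the interior of $K$
cannot meet $\alpha$. It therefore has both endpoints strictly between
$a$ and $b$, and is the arc of a smaller cap. Every crossing strictly
between $a$ and $b$ is an endpoint of exactly one such piece, so the
number of these crossings is even.

We will show that $O(k^3)$ convex sets, all disjoint from $Z_k$, suffice
to meet every cap of level $k$. These sets are used only in the analysis.
Define closed subsets of $\Gamma_k$ by
\begin{align*}
F_1&=\{w_2=\cdots=w_k=0\},\\
F_i&=\{z_i=0,\ w_{i+1}=\cdots=w_k=0\},\qquad 2\leq i\leq k+1.
\end{align*}
The set $F_{k+1}$ is the axis. The sets $F_1,\ldots,F_k$ cover
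$\Gamma_k$, since a point outside $F_1$ lies in $F_i$ for the largest $i$
with $w_i>0$. Put $\theta_1=f$ and $\theta_i=s_i$ for $i\geq2$. The
P-matrix property makes these parameters monotone in one another.

\begin{lem}\label{lem:mono}
  For $1\leq j<i\leq n+1$ there is a continuous function
  $\varphi_{ji}:\R\to\R$, either constant or strictly monotone, such that
  $\theta_j=\varphi_{ji}(\theta_i)$ holds on $F_j\cap F_i$ at every level
  $k\geq i-1$.
\end{lem}
\begin{proof}
  Let $T$ be the set of solutions of $(E_1),\ldots,(E_{i-1})$ with
  $z_i=0$, with $w_{j+1}=\cdots=w_{i-1}=0$, and with the following
  property. If $j\geq2$, then $z_j=0$ and the first $j-1$ pairs are
  complementary; if $j=1$, the first pair is complementary. No other sign
  constraints are imposed. Every point of $F_j\cap F_i$ truncates to an
  element of $T$.

  Fix $s_i$ and consider (\ref{eq:sub}) at level $i-1$. We use rows
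  $j+1,\ldots,i-1$ to eliminate $z_{j+1},\ldots,z_{i-1}$; if $j\geq 2$,
  row $j$ merely determines $w_j$. What remains is a linear
  complementarity problem whose matrix is a Schur complement in a
  principal submatrix of $M$, and so a P-matrix. Hence each value of
  $s_i$ belongs to exactly one element of $T$, which depends continuously
  on it. Let $\varphi_{ji}(s_i)$ be the value of $\theta_j$ at this
  element.

  Now fix $\theta_j=\theta$ instead, and drop the condition $z_i=0$. If
  $j\geq2$, the point $(z_j,s_j)=(0,\theta)$ determines a
  $(j-1)$-solution, and we set $\tau=w_j$. If $j=1$, then $\theta$
  determines $w_1$ and $z_1$, and we set $\tau=s_1$. For every
  $\tau\in\R$, the equations $(E_j),\ldots,(E_{i-1})$ successively
  determine all other variables as affine functions of $\tau$. In
  particular $z_i=g(\theta)+c\tau$ for some function $g$ and a constant
  $c$ independent of $\theta$.

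  If $c\neq0$, each $\theta$ belongs to exactly one element of $T$. Then
  $\varphi_{ji}$ is injective and hence strictly monotone. If $c=0$, take
  $\theta$ in the range of $\varphi_{ji}$. The whole line parametrized by
  $\tau$ then lies in $T$. On this line $s_i$ is affine and injective, so
  it takes all real values, and $\varphi_{ji}$ is constant.
\end{proof}

Set $\sigma_{ji}=\sigma_{ij}=-1$ if $\varphi_{ji}$ is strictly
decreasing, and $\sigma_{ji}=\sigma_{ij}=1$ otherwise. Also set
$\sigma_{ii}=1$.

\begin{definition}
  A \emph{singular set} of level $k$ is a nonempty set
  $F_j\cap F_i\cap F_\ell\subseteq\Gamma_k$ with
  $1\leq j<i<\ell\leq k+1$ and
  $\sigma_{ji}\sigma_{i\ell}\sigma_{j\ell}=-1$.
\end{definition}
There are at most $\binom{k+1}{3}$ singular sets of level $k$.

\begin{lem}\label{lem:sing}
  Every singular set of level $k$ is convex and disjoint from $Z_k$.
\end{lem}
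\begin{proof}
  On a singular set $\Sigma=F_j\cap F_i\cap F_\ell$ we have
  \[\theta_j=\varphi_{j\ell}(\theta_\ell)
    =(\varphi_{ji}\circ\varphi_{i\ell})(\theta_\ell).\]
  One of these two functions of $\theta_\ell$ is nondecreasing and the
  other is nonincreasing, so $\theta_j$ is constant on $\Sigma$. This
  fixes the truncation to level $j-1$ if $j\geq2$, and the pair
  $(w_1,z_1)$ if $j=1$. In every pair not fixed in this way, the
  definition of $F_j$ prescribes a variable that is zero. So $\Sigma$ is
  the projection to the plane of a set defined by linear equations and
  inequalities, and is convex.

  At a point of $\Sigma$ we have $z_i=0$ because of $F_i$, and $w_i=0$
  because of $F_j$. If the point were in $Z_k$, its truncation to level
  $\ell-1$ would be a crossing with $w_i+z_i=0$ and $2\leq i\leq\ell-1$,
  contrary to Lemma~\ref{lem:cross}.
\end{proof}

Let $f_1(\theta)=\theta$, and for $i\geq2$ let $f_i(\theta)$ be the value
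of $f$ at $(0,\theta)\in\Gamma_{i-1}$. Then $f=f_i(\theta_i)$ on $F_i$.
By Lemma~\ref{lem:cross}, $f_i$ has finitely many zeros. At a zero
$\theta$, put $\rho_i(\theta)=1$ if $f_i$ passes from negative to
positive values, and $\rho_i(\theta)=-1$ if it passes from positive to
negative values.

\begin{lem}\label{lem:signs}
  The function $f_i$ changes sign at each of its zeros. Moreover, every
  $y\in Z_k\cap F_j\cap F_i$ satisfies
  $\sigma_{ji}=\rho_j(\theta_j(y))\,\rho_i(\theta_i(y))$.
\end{lem}
\begin{proof}
  The formula is symmetric, and trivial for $j=i$, so we take $j<i$ and
  use induction on $i$. The case $i=1$ is clear. For $i\geq2$, the zeros
  of $f_i$ correspond to the crossings $y'$ of level $i-1$. Such a
  crossing lies in $F_j$ for at least one $j<i$; take any such $j$. By
  Lemma~\ref{lem:cross}, the variables $z_{j+1},\ldots,z_{i-1}$ are
  positive at $y'$, and so is $w_j$ if $j\geq2$. Hence $F_j$ contains a
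  neighborhood of $y'$, and $f_i=f_j\circ\varphi_{ji}$ near
  $\theta_i(y')$. The zeros of $f_i$ are isolated, so $\varphi_{ji}$ is
  not constant and must be strictly monotone. Thus $f_i$ inherits the
  sign change of $f_j$, with its direction multiplied by $\sigma_{ji}$.
  To get the formula for $y$, let $y'$ be its truncation to level $i-1$.
\end{proof}

The next proof is a counting argument in the manner of Sperner's lemma.

\begin{thm}\label{thm:cap}
  Every cap meets a singular set of its level.
\end{thm}
\begin{proof}
  Suppose that a cap $K\subseteq\Gamma_k$ with arc $\alpha$ and base $ab$
  meets none. Consider the finite family of compact sets consisting of
  all $K\cap F_i$ and all $\alpha\cap F_i\cap\{\theta_i=\theta\}$, where
  $i\in[k+1]$ and $\theta$ is a zero of $f_i$. By compactness there is an
  $\eta>0$ with this property: any members of the family that all meet
  one set of diameter less than $\eta$ have a common point.

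  Triangulate $K$ with triangles of diameter less than $\eta$. Give each
  vertex $v$ a label $i$ such that $v\in F_i$, using the label $k+1$ for
  all vertices on the base, including $a$ and $b$. Give an edge with
  labels $i,j$ the sign $\sigma_{ij}$. The three signs of any triangle
  have product $1$. This is clear if two labels agree. If the labels
  $j,i,\ell$ are distinct, then $F_j\cap F_i\cap F_\ell$ meets $K$ and is
  therefore not singular. Multiplying over all triangles, we find that
  the signs of the boundary edges have product $1$.

  The edges on the base have sign $1$. For a vertex $v\in\alpha$ with
  label $i$, put $\rho(v)=\rho_i(\theta_i(v))$. If $uv$ is an edge on
  $\alpha$ with labels $j,i$, the choice of $\eta$ provides a point
  $y\in\alpha\cap F_j\cap F_i$ with $\theta_j(y)=\theta_j(u)$ and
  $\theta_i(y)=\theta_i(v)$. By Lemma~\ref{lem:signs}, the edge has sign
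  $\rho(u)\rho(v)$. The product along $\alpha$ telescopes, and we obtain
  $\rho(a)\rho(b)=1$.

  But $\rho(a)$ and $\rho(b)$ are the directions of two sign changes of
  $f$ along the axis, with an even number of sign changes between them.
  Hence $\rho(a)=-\rho(b)$, a contradiction.
\end{proof}

We draw one consequence, for which we set $d_k=\binom{k+1}{4}+2k-1$.

\begin{lem}\label{lem:disjoint}
  Let $S$ be a set of curves of level $k$, and choose one side of each.
  If the chosen sides are pairwise disjoint, then $|S|\leq d_k$.
\end{lem}
\begin{proof}
  For $k=1$ there is only one curve. At level $k+1$ we use old
  coordinates, in which every curve crosses the line $x=0$ at most twice.
  At most two of the chosen sides contain a ray of this line. This
  accounts for all curves in $S$ that cross the line once. A curve that
  does not cross it is, as a subset of $\R^2$, a curve of level $k$. By
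  induction, $S$ has at most $d_k$ of these.

  Each remaining curve meets $U_k$ in the arc $\alpha$ of a cap $K$ of
  level $k$, and its chosen side meets $U_k$ in $K\setminus\alpha$. By
  Theorem~\ref{thm:cap}, $K$ meets a singular set $\Sigma$ of level $k$.
  By Lemma~\ref{lem:sing}, $\Sigma\cap U_k$ is connected and avoids
  $\alpha$, so it lies in $K\setminus\alpha$. Disjoint sides therefore
  give different singular sets. In total,
  $|S|\leq2+d_k+\binom{k+1}{3}=d_{k+1}$.
\end{proof}

Finally, we need a way to find caps inside a prescribed part of the
plane. A \emph{region} of level $k$ is a nonempty intersection of sides
of curves of level $k$, or the whole plane. Regions are open. They are
connected, because the curves are disjoint, so an excursion of a path
beyond a curve can be replaced by a detour alongside it. If a region
contains the boundary of a simple polygon, it contains the polygon,
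because the curves are connected and unbounded.

\begin{lem}\label{lem:branch}
  Let $C$ be a region of level $k$ and $\gamma\subseteq C$ a curve. If a
  connected subset of $C\cap U_k$ contains two different pieces of
  $\gamma$, then $C$ contains a cap of $\gamma$.
\end{lem}
\begin{proof}
  As $C$ is open, the two pieces are joined by a simple polygonal path in
  $C\cap\{z_{k+1}>0\}$ that meets $\gamma$ in finitely many points. Some
  subpath $\beta$ joins two different pieces and has only its endpoints
  on $\gamma$. Together with the part of $\gamma$ between these
  endpoints, $\beta$ bounds a simple polygon $\Omega\subseteq C$. That
  part of $\gamma$ crosses the axis, so the axis meets $\Omega$ in one or
  more disjoint chords, all with endpoints on $\gamma$. Each chord cuts
  off a subpolygon disjoint from $\beta$. An inclusion-minimal one
  contains no other chord and is therefore a cap of $\gamma$.
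\end{proof}

\section{Strongly polynomial algorithm}\label{sec:alg}
As in Megiddo's prune-and-search method~\cite{Megiddo}, we try to locate
an unknown point with respect to many objects by asking about only a few.
Here the attempt can fail, but each failure separates $p_k$ permanently
from a singular set.

For each level $k$, the algorithm stores a set $D_k$ of curves, each with
the side that contains $p_k$. Initially $D_k=\emptyset$. Let $C_k$ be the
intersection of the stored sides, a region containing $p_k$. A curve of
level $k$ is \emph{live} if it lies in $C_k$, and \emph{settled}
otherwise. A settled curve $\gamma$ is disjoint from $C_k$, and we know
on which side of it $p_k$ lies. Indeed, either $\gamma\in D_k$, or some
$\gamma'\in D_k$ separates $\gamma$ from $p_k$, and then $p_k$ is on the
same side of $\gamma$ as $\gamma'$. The sets $D_k$ only grow, so settled
curves stay settled.

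The algorithm proceeds in \emph{rounds}, each consisting of two passes.

\medskip\noindent\emph{Forward pass.} Let $Q_1$ consist of the root. For
$k=1,\ldots,n-1$, select $S_k\subseteq Q_k$ as follows, and let $Q_{k+1}$
be the set of live children of the curves in $S_k$.
\begin{itemize}
\item[(a)] If no curve in $Q_k$ has a cap contained in $C_k$, let
  $S_k=Q_k$.
\item[(b)] Otherwise, let $K$ be inclusion-minimal among all such caps,
  and let $u$ be the midpoint of its base. The \emph{far side} of a curve
  in $Q_k$ is the side not containing $u$. Let $S_k$ consist of the
  curves in $Q_k$ whose far sides are inclusion-maximal.
\end{itemize}
Finally, let $S_n=Q_n$.

\medskip\noindent\emph{Backward pass.} For $k=n,\ldots,1$, find the side
containing $p_k$ for every curve in $S_k$, and add these curves to $D_k$.
This uses $p_n=(0,0)$ if $k=n$, and Lemma~\ref{lem:parity} if $k<n$. If
some curve in $Q_k$ is still live afterwards, \emph{abort} the round and
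start the next one. Once the root has been added to $D_1$, stop.

\medskip
Let us check that this is well defined. In case (b), let $\alpha$ be the
arc of $K$. By minimality, no curve in $Q_k$ meets $K\setminus\alpha$; in
particular, none passes through $u$. When the backward pass reaches a
level $k<n$, all curves in $Q_{k+1}$ are settled. Hence all children of
curves in $S_k$ are settled, and Lemma~\ref{lem:parity} applies. It
follows that all stored sides are correct.

It also follows that the children of the curves in $D_k$ are always
settled. So the connected set $\pi(C_{k+1})$ meets no curve in $D_k$.
Since it contains $p_k$, we have
\begin{equation}\label{eq:nested}
\pi(C_{k+1})\subseteq C_k\cap U_k.
\end{equation}

\begin{lem}\label{lem:size}
  In every round, $|Q_k|\leq nd_n$ for all $k$.
\end{lem}
\begin{proof}
  We have $|Q_1|=1$, and during the forward pass all curves in $Q_k$ are
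  live. If one of them has two live children, then $\pi(C_{k+1})$
  contains two of its pieces. By (\ref{eq:nested}) and
  Lemma~\ref{lem:branch}, we are then in case (b). So
  $|Q_{k+1}|\leq|Q_k|$ in case (a).

  In case (b), any two far sides are nested or disjoint, since they belong
  to disjoint curves and both miss $u$. The maximal ones are thus
  pairwise disjoint. Lemma~\ref{lem:disjoint} gives $|S_k|\leq d_k$, and
  hence $|Q_{k+1}|\leq kd_k$.
\end{proof}

\begin{lem}\label{lem:rounds}
  At most $\binom{n+1}{4}$ rounds are aborted.
\end{lem}
\begin{proof}
  Suppose that a round is aborted at level $k$. Then $S_k\neq Q_k$, so
  $k<n$ and $S_k$ was selected in case (b). Each curve in
  $Q_k\setminus S_k$ lies on the far side of a curve in $S_k$. As one of
  them is still live, $p_k$ lies on the far side of some $\gamma\in S_k$.

  By Theorem~\ref{thm:cap}, the cap $K$ used in the selection meets a
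  singular set $\Sigma$. By Lemma~\ref{lem:sing}, $\Sigma$ lies entirely
  on one side of every curve. Before the round we had $K\subseteq C_k$
  and hence $\Sigma\subseteq C_k$. The connected set $K\setminus\alpha$
  contains $u$, meets $\Sigma$ and avoids $\gamma$, so $\Sigma$ is not on
  the far side of $\gamma$. After the round we therefore have
  $\Sigma\cap C_k=\emptyset$. This happens at most once for each singular
  set, and there are at most
  $\sum_{k=1}^{n-1}\binom{k+1}{3}=\binom{n+1}{4}$ singular sets of levels
  below $n$.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
  Let $M\in\R^{n\times n}$ be a P-matrix such that $M$ or $M^T$ is
  quasi-Hessenberg, and let $q\in\R^n$. Then $\lcp(M,q)$ can be solved
  deterministically with a number of arithmetic operations and
  comparisons that is polynomial in $n$. For rational data, all numbers
  computed have polynomial encoding length.
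\end{thm}
\begin{proof}
  If $M^T$ is quasi-Hessenberg, reversing the order of the indices makes
  $M$ quasi-Hessenberg. By Lemma~\ref{lem:first}, it then suffices to
  treat the first index. By Lemmas~\ref{lem:size} and~\ref{lem:rounds},
  the algorithm finds the sign of $f$ for the perturbed problem in
  $O(n^4)$ rounds, each of which keeps $O(n^5)$ curves per level. Every
  curve has $O(n)$ edges.

  The geometric steps only require us to compute crossings, order them
  along the axis, and locate given points with respect to curves. For
  instance, a cap of a live curve lies in $C_k$ exactly if no curve in
  $D_k$ meets its base. Two caps are nested exactly if they lie in the
  same half-plane and their bases are nested. All this amounts to
  polynomially many sign tests on polynomials of bounded degree in the
  coordinates of vertices and edge directions.

  We store an edge by recording which variables vanish on it, and compute
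  coordinates afresh from the input. An edge of level $k$ descends either
  from the root or from a ray attached at some level $j\leq k$. In the
  first case it satisfies $z_1=w_1=\cdots=w_k=0$ and has the parameter
  $\tau=s_1$. In the second case it extends a crossing of level $j-1$,
  satisfies $w_{j+1}=\cdots=w_k=0$, and has the parameter $\tau=w_j$. A
  crossing is determined by its vanishing variables, as shown in the
  proof of Lemma~\ref{lem:cross}, and the $A_i$ are invertible. So in
  both cases $(E_1),\ldots,(E_k)$, the vanishing variables and the value
  of $\tau$ form a nonsingular linear system. Taking $\tau=0$ and
  $\tau=1$ yields the supporting line. Vertices are the starting points
  of rays and arise from $\tau=0$. Thus all coordinates, in either
  system, are quotients of polynomials in $\varepsilon$ and $\delta$ of
  degree $O(n)$, given by determinants of order $O(n)$.

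  We treat $\varepsilon$ and $\delta$ as symbols. The coefficients of
  these determinants can be found in strongly polynomial time by
  interpolation and Gaussian elimination~\cite{Edmonds}. To evaluate the
  sign of a nonzero polynomial, we take the terms of least degree in
  $\delta$, and among them the one of least degree in $\varepsilon$. Only
  finitely many polynomials can occur in tests. The symbolic run
  therefore agrees with the run on the real perturbed problem, for all
  sufficiently small $\varepsilon$ and all $\delta$ sufficiently small in
  terms of $\varepsilon$. It names one of $w_1,z_1$ that vanishes in the
  solutions of all these problems. By continuity, this variable also
  vanishes in the solution of the original problem.
\end{proof}

The degree of the resulting polynomial is large, and we have not tried to
lower it. For Hessenberg matrices, the bound of~\cite{GS} is much better.

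\section{A pentadiagonal example}\label{sec:example}
For a nondegenerate problem with a lower Hessenberg P-matrix, the method
of~\cite{GS} lists $n+1$ candidates for the optimal basis without looking
at $q_n$. With a second upper diagonal, no such list of polynomial length
need exist. This follows from the familiar behavior of the tent map
$\Lambda(x)=2x-4\max(x-\frac12,0)$. Let $n=2r+1$ and $0\leq\tau\leq1$,
and consider the problem with equations $w_n=z_n-\tau$ and
\begin{align*}
w_{2j-1}&=z_{2j-1}+4z_{2j}-2z_{2j+1}+q_{2j-1},\\
w_{2j}&=z_{2j}-z_{2j+1}+\tfrac12,\qquad\qquad j\in[r],
\end{align*}
where $q_1=\frac12$ and $q_{2j-1}=0$ for $2\leq j\leq r$. Its matrix is
pentadiagonal and upper triangular with unit diagonal, so it is a
P-matrix.

\begin{lem}
  Any family that contains an optimal basis for every $\tau\in[0,1]$ has
  at least $2^r$ members. Moreover, $Z_{n-1}$ consists of at least
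  $2^r/(2n)$ curves.
\end{lem}
\begin{proof}
  Back substitution gives $z_n=\tau$, $z_{2j}-w_{2j}=z_{2j+1}-\frac12$,
  and $z_{2j-1}=\Lambda(z_{2j+1})$ for $j>1$. Since $\Lambda$ maps both
  $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$, the $r$ numbers
  $z_{2j}-w_{2j}$ take all $2^r$ patterns of nonzero signs. Different
  patterns require different bases.

  At $(\tau,0)\in\Gamma_{n-1}$, the unperturbed equations give
  $f=\Lambda^r(\tau)-\frac12$, where $\Lambda^r$ is the $r$th iterate.
  This alternates between $-\frac12$ and $\frac12$ at the multiples of
  $2^{-r}$, and the signs survive the perturbation. So $Z_{n-1}$ meets
  each of the $2^r$ open segments between these points. No edge meets two
  of them, and a curve has fewer than $2n$ edges.
\end{proof}

\section{Beyond quasi-Hessenberg matrices}
Theorem~\ref{thm:main} tolerates a fixed number of arbitrary additional
rows and columns if the running time may depend on the encoding length
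$L$ of $(M,q)$. The tool is nested bisection, which has been used in the
same way for stochastic games~\cite{HKLMT} and contraction
maps~\cite{FGMS}. Combined with separators, it also gives a
quasi-polynomial bound for every fixed half-bandwidth; a bound of this
kind for stochastic games of bounded treewidth appears in~\cite{CMSS}.

\begin{thm}\label{thm:beyond}
  Let $M$ be a rational P-matrix of order $n\geq2$, and let $q$ be
  rational.
  \begin{itemize}
  \item[(i)] If deleting $r$ given rows and the corresponding columns
    makes $M$ quasi-Hessenberg, then $\lcp(M,q)$ can be solved in time
    $L^{O(r+1)}$.
  \item[(ii)] If $M$ has right half-bandwidth $t\geq1$, then $\lcp(M,q)$
    can be solved in time $L^{O(t\log n)}$.
  \end{itemize}
\end{thm}
\begin{proof}
  We may assume that $M$ and $q\neq0$ are integral. Let $\Delta$ be an
  integer of length $L^{O(1)}$ that bounds the absolute values of all
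  minors of $M$. We first show how to remove one index $i$.

  Fix $z_i=\tau$ and solve the problem on the other indices. The
  resulting value $w_i(\tau)$ is continuous and piecewise affine in
  $\tau$. Its slopes are quotients of principal minors, so it is strictly
  increasing. If $w_i(0)\geq0$, we have the solution. Otherwise
  $\tilde z_i$ is the unique zero of $w_i(\tau)$. By Cramer's rule it is
  a fraction in $(0,n\Delta\|q\|_\infty]$ with denominator at most
  $\Delta$. Likewise, each basis of the smaller problem is optimal on a
  closed interval of values $\tau$, whose finite endpoints are fractions
  with denominator at most $\Delta$. Distinct fractions of this kind
  differ by at least $\Delta^{-2}$. Bisection finds a multiple $\tau$ of
  $1/(2\Delta^2)$ within distance $1/(2\Delta^2)$ of $\tilde z_i$. A basis
  $B$ that is optimal at this $\tau$ is then optimal at $\tilde z_i$, so
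  $B\cup\{i\}$ is optimal for $\lcp(M,q)$. We have used
  $O(\log(2n\Delta\|q\|_\infty))$ smaller problems. Scaled to integers,
  their right-hand sides have norm at most $4n\Delta^4\|q\|_\infty$.

  When up to $n$ such removals are nested, all right-hand sides keep
  length $L^{O(1)}$, and each removal multiplies the time by $L^{O(1)}$.
  With Theorem~\ref{thm:main}, this proves (i).

  For (ii), remove $t$ consecutive indices in the middle, or all indices
  if there are at most $t$. The remaining matrix is block lower
  triangular, with two diagonal blocks of order at most $n/2$ and right
  half-bandwidth $t$. Solve the first block recursively, substitute, and
  solve the second. Substituting and scaling to integers multiplies the
  norm of the right-hand side by at most $2n^2\Delta^2$, so lengths
  remain $L^{O(1)}$. Each call makes $L^{O(t)}$ recursive calls, and the
  recursion has depth $O(\log n)$.
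\end{proof}

For right half-bandwidth $3$, the set $\Gamma_k$ is three-dimensional and
$Z_k$ consists of surfaces. A curve gains at most two edges per level
because a piece has at most two endpoints, and we have no analogue of
this for surfaces. Whether a polynomial-time algorithm exists for fixed
$t\geq3$ is left open.

\begin{thebibliography}{99}
\bibitem{Chandra} R.~Chandrasekaran. A special case of the complementary
  pivot problem. \emph{Opsearch} 7 (1970), 263--268.
\bibitem{CMSS} K.~Chatterjee, T.~Meggendorfer, R.~Saona, and J.~Svoboda.
  Faster algorithm for turn-based stochastic games with bounded treewidth.
  In \emph{Proc.\ SODA}, 2023.
\bibitem{Chung} S.-J.~Chung. NP-completeness of the linear
  complementarity problem. \emph{J.\ Optim.\ Theory Appl.} 60 (1989),
  393--399.
\bibitem{CPS} R.~W.~Cottle, J.-S.~Pang, and R.~E.~Stone. \emph{The Linear
  Complementarity Problem}. Academic Press, 1992.
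\bibitem{Edmonds} J.~Edmonds. Systems of distinct representatives and
  linear algebra. \emph{J.\ Res.\ Nat.\ Bur.\ Standards} 71B (1967),
  241--245.
\bibitem{EG} Y.~Eidelman and I.~Gohberg. On a new class of structured
  matrices. \emph{Integral Equations Operator Theory} 34 (1999),
  293--324.
\bibitem{ENV} M.~E.-Nagy and L.~A.~V\'egh. Handicap reduction for linear
  complementarity problems. arXiv:2605.10701, 2026.
\bibitem{FGMS} J.~Fearnley, S.~Gordon, R.~Mehta, and R.~Savani. Unique
  end of potential line. arXiv:1811.03841, 2018.
\bibitem{GS} B.~G\"artner and M.~Sprecher. A polynomial-time algorithm
  for the tridiagonal and Hessenberg P-matrix linear complementarity
  problem. arXiv:1112.0217, 2011.
\bibitem{HKLMT} K.~A.~Hansen, M.~Kouck\'y, N.~Lauritzen, P.~B.~Miltersen,
  and E.~Tsigaridas. Exact algorithms for solving stochastic games.
  arXiv:1202.3898, 2012.
\bibitem{KMNY} M.~Kojima, N.~Megiddo, T.~Noma, and A.~Yoshise. \emph{A
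  Unified Approach to Interior Point Algorithms for Linear
  Complementarity Problems}. LNCS 538, Springer, 1991.
\bibitem{MVV} H.~Ma, L.~A.~V\'egh, and A.~Vladu. Newton steps are faster
  for linear complementarity problems. arXiv:2611.07815, 2026.
\bibitem{Manga} O.~L.~Mangasarian. Linear complementarity problems
  solvable by a single linear program. \emph{Math.\ Programming} 10
  (1976), 263--270.
\bibitem{Megiddo} N.~Megiddo. Linear programming in linear time when the
  dimension is fixed. \emph{J.\ ACM} 31 (1984), 114--127.
\bibitem{Pang} J.-S.~Pang and R.~Chandrasekaran. Linear complementarity
  problems solvable by a polynomially bounded pivoting algorithm.
  \emph{Math.\ Programming Stud.} 25 (1985), 13--27.
\bibitem{PGS} S.~Pratihar, M.~S.~Gowda, and K.~C.~Sivakumar. Linear
  complementarity properties of some classes of banded matrices.
  arXiv:2603.10322, 2026.
\bibitem{STW} H.~Samelson, R.~M.~Thrall, and O.~Wesler. A partition
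  theorem for Euclidean $n$-space. \emph{Proc.\ Amer.\ Math.\ Soc.} 9
  (1958), 805--807.
\end{thebibliography}

\end{document}
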